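# Fairness Policy Gradient Reaches the Global Optimum from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Wang and Lan proposed optimizing α-fair utilities by multiplying each agent's reward by the marginal utility of its average reward. Their main theorem guarantees a stationary point when average rewards stay away from zero. We prove global optimality, with rates, for a fully sampled version of their algorithm with a tabular softmax policy. It uses one trajectory and a constant learning rate, with no projection, regularizer or assumed lower bound on the rewards. After $N$ transitions in any ergodic MDP, its last policy has optimality gap $\tilde O(N^{-1/2})$ almost surely. For almost every reward function, averaging the iterates and deleting rarely used actions gives a gap of $\tilde O(N^{-1})$. On a family of wireless scheduling problems, we show that no algorithm achieves $o(N^{-1})$ outside a null set of instances.**

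## I. Introduction

When several users share a network, the balance between efficiency and fairness is commonly expressed by an α-fair utility of their long-run rates [2]. This objective is not a sum of per-step rewards, so standard reinforcement learning does not apply to it directly.

Chen, Wang and Lan [1] addressed this with multiplicative-adjusted rewards. Their Theorem 1 states that policy gradient with these rewards converges to a stationary point of the α-fair objective. It assumes that average rewards are bounded away from zero. It gives no rate and does not account for sampling error.

Other work on concave utilities obtains global guarantees with $\tilde O(\epsilon^{-2})$ samples, using variance reduction [5] or natural gradients [7]. These results need a utility with bounded derivatives. They also need either a uniformly Lipschitz inverse of the map from parameters to occupancy measures, or a uniformly nondegenerate Fisher matrix. All three conditions can fail for α-fair utilities and softmax policies.

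To see the difficulty, consider a scheduler that has almost stopped serving one user. That user's marginal utility is very large, but it must be estimated from rewards that are rarely observed. Meanwhile, the gradient for a neglected action is proportional to that action's probability. Noise could therefore trap the learner near a suboptimal policy. We show that this happens with probability zero.

Our contributions are the following.

- **Every instance (Theorem 1).** For all $\alpha>0$, the sampled algorithm converges almost surely to the global optimum. Its last iterate has gap $\tilde O(N^{-1/2})$, without any of the three conditions above. The optimal policy need not be unique.
- **Almost every instance (Theorem 2).** The same run yields a policy with gap $\tilde O(N^{-1})$, so $\tilde O(\epsilon^{-1})$ transitions suffice. With shorter episodes, the mean rates provided during learning have gap $\tilde O(N^{-2/3})$.
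- **Optimality (Theorem 3).** The rate $N^{-1}$ cannot be improved by any algorithm.

Our rates hold almost surely on each fixed instance. They are not worst-case finite-sample bounds.

## II. Related Work

**Network Optimization and Fairness.** Weighting rates by the marginal utility of past throughput is the principle of proportional-fair scheduling [3]. The algorithm of [1], which is the closest work to ours, carries it over to controlled Markov chains. Model-based learning for α-fair objectives is studied in [21].

**Reinforcement Learning with Concave Utilities.** Zhang et al. [4] used concavity in the occupancy measure to analyze exact policy gradient. Bai et al. [6] obtained sample complexity $\tilde O(\epsilon^{-4})$. Ganesh and Aggarwal [7] improved this to $\tilde O(\epsilon^{-2})$ for the average iterate under Fisher nondegeneracy. They also observed that the plug-in bias is of second order for smooth utilities, which we use. The $\tilde O(\epsilon^{-2})$ bound of [5] assumes a Lipschitz inverse. The $\tilde O(\epsilon^{-1})$ bound of [9] would further require strong concavity in the whole occupancy measure, which a utility of a few average rewards generally lacks. Barakat et al. [8] proved gradient domination for direct parametrization and left softmax policies to future work.

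**Softmax Policy Gradient.** For linear objectives, global convergence is known with exact gradients [10], [11] and for stochastic bandits [12]. The initial phase can be exponentially long [13]. We borrow the use of conserved logit sums from [10], non-uniform gradient domination from [11], and the idea of bounding higher derivatives by the gradient from [14].

**Stochastic Approximation.** Our gradient estimator is of the type in [15]. The argument through finitely many critical levels is standard [16]. The telescoping in Theorem 1 comes from weak-error analysis [17], and iterate averaging from [18].

## III. Problem Formulation

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, transition kernel $P$, and rewards $r(s,a)\in[0,1]^K$ for $K$ agents. Both $P$ and $r$ are unknown. As in [1], every stationary policy induces an irreducible, aperiodic chain. We assume that no $r_k$ is identically zero.

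Let $d_\pi$ be the stationary distribution of policy $\pi$. Its occupancy measure and average reward vector are
$$\mu_\pi(s,a)=d_\pi(s)\pi(a|s),\qquad x(\pi)=\sum_{s,a}\mu_\pi(s,a)r(s,a).$$
Fix $\alpha>0$. The goal is to maximize $\sum_kU(x_k(\pi))$, where $U(y)=y^{1-\alpha}/(1-\alpha)$, or $\log y$ if $\alpha=1$. Equivalently, we maximize
$$\Phi(x)=\frac1{1-\alpha}\log\Big(\frac1K\sum_kx_k^{1-\alpha}\Big),$$
read as $\frac1K\sum_k\log x_k$ when $\alpha=1$. Define
$$w_k(x)=\partial_k\Phi(x)=\frac{U'(x_k)}{\sum_jx_jU'(x_j)},\qquad \lambda_k=w_kx_k .$$
The $\lambda_k$ sum to one. The matrix $W=-\nabla^2\Phi=\alpha\,\mathrm{diag}(\lambda_k/x_k^2)+(1-\alpha)ww^\top$ satisfies $u^\top Wu\ge\min(\alpha,1)\sum_k\lambda_ku_k^2/x_k^2$, so it is positive definite.

We use the following standard facts [19], [15].

- The occupancy measures form the polytope of probability vectors satisfying flow balance.
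- The distribution $d_\pi$ is smooth in $\pi$ and at least some $d_0>0$. All policies mix at a common geometric rate $\varrho\in(0,1)$.
- For $v\in\mathbb R^K$, let $V$ solve the Poisson equation of $\pi$ for the reward $v\cdot r$. It is unique up to a constant. The advantage
$$A_{\pi,v}(s,a)=v\cdot r(s,a)-v\cdot x(\pi)+\sum_{s'}P(s'|s,a)V(s')-V(s)$$
is linear in $v$, smooth in $\pi$, and satisfies
$$v\cdot(x(\pi')-x(\pi))=\sum_{s,a}\mu_{\pi'}(s,a)A_{\pi,v}(s,a).\tag{1}$$
- For softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, the Jacobian $J=D_\theta x$ satisfies
$$(J^\top v)(s,a)=\mu_\theta(s,a)A_{\pi_\theta,v}(s,a).\tag{2}$$

The optimal reward vector $x^*$ is unique by strict concavity, and positive because $U'(0+)=\infty$. We measure the gap by $f=\Phi(x^*)-\Phi(x)$. Near $x^*$, it is within constant factors of the gap in $\sum_kU(x_k)$.

Write $A_\pi=A_{\pi,w(x(\pi))}$ and $g=-\nabla_\theta f$, so that $g(s,a)=\mu(s,a)A_\pi(s,a)$. Concavity and (1) give
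$$f(\pi)-f(\pi')\le\sum_{s,a}\mu_{\pi'}(s,a)A_\pi(s,a).\tag{3}$$
Since $\sum_a\pi(a|s)r_k(s,a)\le x_k/d_0$ and $w\cdot x=1$, there is a constant $B$ such that, for all $\theta$,
$$|A_{\pi_\theta}(s,a)-w\cdot r(s,a)|\le B.\tag{4}$$

The derivatives of $\log\mu_\theta(s,a)$ of each order are bounded in $\theta$. Since $r\ge0$, the same holds for $\log x_k$. As $\Phi$ is a scaled log-sum-exp (or the mean) of the $\log x_k$, it also holds for $f$. Likewise, the matrix $M=J^\top WJ\succeq0$ and its derivatives are bounded. Let $L\ge1$ bound $\|\nabla^2f\|$ and $\|M\|$. It can be chosen to depend only on $P$, $K$ and $\alpha$.

Throughout, $|\cdot|$ is the Euclidean norm. Constants $C,c>0$ are deterministic and independent of $\theta$ and of the episode. In almost-sure rates, $O(\cdot)$ may hide a finite random factor, and $\tilde O(\cdot)$ also hides a power of the logarithm.

## IV. Learning Algorithm and Analysis

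We first bound the sampling error, then prove global convergence, and finally derive the rates.

### A. Learning with Sampled Adjusted Rewards

**Algorithm 1: Single-Trajectory Fairness Policy Gradient**

Choose any $\theta_2$, a learning rate $0<\eta\le1/L$ and an exponent $\beta\in(0,1]$. For $n=2,3,\dots$, set $\pi_n=\pi_{\theta_n}$, $m_n=n^\beta$ and $H_n=\lceil\log^2n\rceil$, and do the following.

1. *Pilot run.* Follow $\pi_n$ until every agent has collected reward at least $m_n$. Let $T=T_n$ be the number of steps taken.
2. Follow $\pi_n$ for $T$ further steps, observing $(s_t,a_t,r_t)_{t\le T}$. Let $h=\frac1T\sum_tr_t$.
3. If some $h_k=0$, set $\hat g_n=0$. Otherwise set $\hat r_t=w(h)\cdot r_t$ and
$$\hat g_n=\frac1T\sum_{t=1}^T\psi_t\sum_{j=t}^{\min(t+H_n-1,\,T)}\hat r_j,\qquad\psi_t=\nabla_\theta\log\pi_n(a_t|s_t).$$
4. Set $\theta_{n+1}=\theta_n+\eta\hat g_n$.

This implements Algorithm 1 of [1] with four changes. The statistic $h$ is the whole-episode average. The adjusted rewards $r_{k,t}U'(h_k)$ are divided by one common scalar. Truncated returns give one update per episode. Finally, the pilot run sets the episode length.

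The state is never reset, and $N_n=2\sum_{j\le n}T_j$ counts all transitions. Since $\hat r_t$ has average one, $|\hat g_n|\le\sqrt2H_n$. Each row sum $\sum_a\theta_n(s,a)$ is constant in $n$.

We write $f_n,g_n,\mu_n,A_n$ for values at $\theta_n$, and $\mathbb E_n,\mathbb P_n$ for conditioning on the history before episode $n$. Let
$$e_n=\hat g_n-g_n,\qquad\delta_n=n^{-\beta/2}\log^{7/2}n,\qquad\nu_n(s,a)=|g_n(s,a)|+\mu_n(s,a).$$

**Lemma 1.** *For all large $n$ there is an event $\mathcal E_n$, determined by the end of episode $n$, with $\mathbb P_n(\mathcal E_n^c)\le n^{-4}$ and the following properties. Write $\bar e_n=e_n1_{\mathcal E_n}$.*

*(a) $|\bar e_n|\le C\delta_n$ and $|\mathbb E_n\bar e_n|\le C\delta_n^2$.*

*(b) $|\mathbb E_n\bar e_n(s,a)|+\mathbb E_n[\bar e_n(s,a)^2]\le C\delta_nH_n\nu_n(s,a)+Cn^{-2}$ for every $(s,a)$.*

*(c) On $\mathcal E_n$, $\big|T_n\min_kx_k(\pi_n)/m_n-1\big|\le C\delta_n$.*

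*Proof.* Drop the index $n$. First consider a run of deterministic length $T$, from any state, with $T\min_kx_k\ge m/2$. Put
$$\zeta_t=\sum_{j=\max(1,t-H+1)}^t\psi_j,\qquad Y^k_t=\frac{r_{k,t}}{x_k}(1,\zeta_t),\qquad y^k=(1,\nabla\log x_k).$$
In stationarity, (2) reads $\nabla x_k=\sum_{j\ge0}\mathbb E[\psi_{t-j}r_{k,t}]$, and the $j$th term is $O(\varrho^jx_k)$. Given the history $\mathcal F_{t-2H}$, the law of $s_{t-H+1}$ has density $1+O(\varrho^H)$ with respect to $d_\pi$. Hence, for $t>2H$,
$$\big|\mathbb E[Y_t^k|\mathcal F_{t-2H}]-y^k\big|\le CH\varrho^H\le Cn^{-2},\qquad\mathbb E\big[|Y_t^k|^2\big|\mathcal F_{t-2H}\big]\le CH^2/x_k.\tag{5}$$
Also $|Y_t^k|\le CH/x_k$ for all $t$.

On each residue class modulo $2H$, the vectors $Y^k_t-\mathbb E[Y^k_t|\mathcal F_{t-2H}]$ are martingale differences. Freedman's inequality [20] states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $\sqrt{2vu}+bu$ in absolute value with probability at most $2e^{-u}$. Apply it to each coordinate and class, with $v=CTH/x_k$, $b=CH/x_k$ and $u=C\log n$.

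The first $2H$ terms contribute $O(H^2/m)$ to the average $\bar Y^k=\frac1T\sum_tY^k_t$. Summing over the classes gives
$$\mathbb P\big(\max_k|\bar Y^k-y^k|>C\delta\big)\le n^{-5},\qquad|\mathbb E\bar Y^k-y^k|\le C\delta^2,\qquad\mathbb E|\bar Y^k-y^k|^2\le C\delta^2.\tag{6}$$
The last bound uses Minkowski's inequality over the classes.

Apply (6) to the pilot run at the two rounded times $(1\pm C'\delta)m/\min_kx_k$, with $C'$ large. Accumulated rewards are nondecreasing, so the inequality in (c) holds with probability at least $1-2n^{-5}$. Condition on such a pilot run. Then $T$ is fixed and (6) applies to step 2. Let $\mathcal E$ be the event that the pilot satisfies (c) and step 2 satisfies $\max_k|\bar Y^k-y^k|\le C\delta$.

Writing $\bar Y^k=(X_k,Z_k)$, we have on $\mathcal E$
$$\hat g=\sum_k\frac{\lambda_kX_k^{-\alpha}}{\sum_j\lambda_jX_j^{1-\alpha}}\,Z_k.\tag{7}$$
This function equals $g$ at $(y^k)_k$, and its first two derivatives are uniformly bounded nearby. By Cauchy–Schwarz, restricting to $\mathcal E$ changes the mean of $\bar Y^k-y^k$ by $O(n^{-5/2})$. Taylor's formula and (6) now prove (a).

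For (b), we have $\mathbb E|\psi_j(s,a)|\le2\pi(a|s)$ and $\mathbb E[w\cdot r_t|\mathcal F_{t-1}]\le1/d_0$. By (4),
$$\mathbb E\big[(w\cdot r_t)|\psi_t(s,a)|\big]\le\pi(a|s)\big(w\cdot r(s,a)+1/d_0\big)\le C\nu(s,a).$$
Therefore, for every $t$,
$$\mathbb E\big[(w\cdot r_t)|\zeta_t(s,a)|\big]\le CH\nu(s,a).\tag{8}$$
Let $g^\circ=\sum_k\lambda_kZ_k=\frac1T\sum_t(w\cdot r_t)\zeta_t$. Using (8) for $t\le2H$ and (5) afterwards, the bias of $g^\circ(s,a)$ is at most $CH^2\nu(s,a)/T+Cn^{-2}$.

On $\mathcal E$, the coefficients in (7) are $\lambda_k(1+O(\delta))$. Thus (8) gives $\mathbb E[|\hat g(s,a)-g^\circ(s,a)|1_{\mathcal E}]\le C\delta H\nu(s,a)$. This bounds the mean in (b). The second moment follows from $\bar e(s,a)^2\le C\delta|\bar e(s,a)|$ and (8). □

By the Borel–Cantelli lemma, almost surely, for all large $n$,
$$e_n=\xi_n+b_n,\qquad\text{where } b_n=\mathbb E_n\bar e_n,\quad\xi_n=\bar e_n-b_n.\tag{9}$$
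The $\xi_n$ are martingale differences, $|\xi_n|\le C\delta_n$ and $|b_n|\le C\delta_n^2$. Note that $\sum_n\delta_n^2=\infty$, so the usual arguments for square-summable noise do not apply.

### B. Reaching the Global Optimum

**Lemma 2.** *Almost surely, $f_n$ has a finite limit and $g_n\to0$.*

*Proof.* Let $I_k=\{(s,a):r_k(s,a)>0\}$, so that $\mu(I_k)\le Cx_k$. Summing $g$ over $I_k$ and using (4) gives
$$\lambda_k\le C(|g|+x_k).\tag{10}$$
So there is $c_0>0$ such that, when $|g|\le c_0$, every agent with $\lambda_k\ge1/K$ has $x_k\ge c$. For $\alpha=1$ this covers all agents. For $\alpha\ne1$, such an agent exists and satisfies $|\Phi(x)-\log x_k|\le(\log K)/|1-\alpha|$. In both cases $f$ is bounded on $\{|g|\le c_0\}$.

Call $v$ a *critical level* if $f\to v$ and $g\to0$ along some sequence of parameters. Pass to a subsequence whose policies converge to $\pi$, with support $I$. The advantages tend to zero on $I$. By (3), $v=f(\pi)$ is the minimum of $f$ over policies supported in $I$. Hence there are finitely many critical levels.

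Smoothness and $\eta L\le1$ give
$$f_{n+1}\le f_n-\tfrac\eta2\big(|g_n|^2-|e_n|^2\big).\tag{11}$$
Suppose $\liminf f_n<v<\limsup f_n$, with $v$ not critical. For some $\rho>0$, we have $|g|\ge\rho$ whenever $|f-v|\le\rho$. Since $e_n\to0$, (11) shows that for large $n$, $f_n\le v$ implies $f_{n+1}\le v$. This is a contradiction, so $f_n$ has a limit.

If the limit were infinite, then eventually $|g_n|>c_0$ and $f_n$ would decrease. So the limit is finite, and (11) gives $g_n\to0$. □

The next lemma shows that noise cannot permanently suppress a useful action.

**Lemma 3.** *Almost surely, $\liminf_nA_n(s,a)\le0$ for every $(s,a)$.*

*Proof.* Fix $(s,a)$ and $\sigma\in(0,1)$, and omit $s$ from the notation. Define
$$\Psi(\theta)=\sum_{b\in\mathcal A}\log\Big(\varepsilon+\frac{\pi_b}{\pi_a}\Big),\qquad\varepsilon=\frac{\sigma}{4(2B+1)|\mathcal A|}.$$
Put $p_b=\varepsilon\pi_a/(\pi_b+\varepsilon\pi_a)$ and $\kappa=\sum_b(1-p_b)\ge1/2$. Note that $p_b\mu_b\le\varepsilon\mu_a$. For a bounded increment $u$ with $\sum_bu_b=0$,
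$$\begin{aligned}\Psi(\theta+u)-\Psi(\theta)&=-|\mathcal A|u_a+\sum_b\log\big(1+p_b(e^{u_a-u_b}-1)\big)\\&\le-\kappa(u_a-Cu_a^2)-\sum_bp_b(u_b-Cu_b^2).\end{aligned}\tag{12}$$
Take $u=\eta(g_n+\bar e_n)$. It differs from the true increment only outside $\mathcal E_n$. Since $\Psi$ is Lipschitz, this changes the expected increment of $\Psi$ by at most $CH_nn^{-4}$. By Lemma 1(b),
$$\mathbb E_n[u_b-Cu_b^2]\ge\eta\big(g_b-\tau_n(|g_b|+\mu_b)\big)-Cn^{-2},\qquad\tau_n=C(\delta_nH_n+|g_n|).$$

Call episode $n$ *favorable* if $A_n(s,a)\ge\sigma$ and $\tau_n\le\sigma/4$. In such an episode, $g_b-\tau_n(|g_b|+\mu_b)$ is at least $\sigma\mu_a/2$ for $b=a$. By (4), it is at least $-(2B+1)\mu_b$ for every $b$. Thus (12) gives
$$\mathbb E_n\Psi(\theta_{n+1})-\Psi(\theta_n)\le\eta\mu_a\big(-\sigma/4+(2B+1)|\mathcal A|\varepsilon\big)+Cn^{-2}=Cn^{-2}.$$

Start at a large deterministic $n_1$ and stop at the first unfavorable episode. The stopped process $\Psi(\theta_n)-|\mathcal A|\log\varepsilon+C\sum_{j\ge n}j^{-2}$ is a nonnegative supermartingale, so it is almost surely bounded.

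If it never stops, all ratios $\pi_b/\pi_a$ stay bounded. Then $g_n(s,a)\ge\sigma\mu_n(s,a)$ stays away from zero, which has probability zero by Lemma 2. Since $\tau_n\to0$, a countable union over $n_1$ and rational $\sigma$ completes the proof. □

**Lemma 4.** *Almost surely, $f_n\to0$.*

*Proof.* By Lemma 2 and (9), $\theta_{n+1}-\theta_n\to0$.

We first show that each $x_k(\pi_n)$ stays away from zero. For $\alpha\ge1$, this holds because $f_n$ is bounded. For $\alpha<1$, we have $\lambda_k\ge x_k^{1-\alpha}/K$. By (10), every limit point $y$ of $x_k(\pi_n)$ satisfies $y^{1-\alpha}\le Cy$, so $y=0$ or $y\ge c$. As the increments vanish, the sequence either stays away from zero or tends to zero. In the second case $w_k\to\infty$, and (4) gives $A_n\to\infty$ on $I_k$, contradicting Lemma 3.

Every limit point $\pi$ of $(\pi_n)$ therefore has $x(\pi)>0$, and $A_\pi=0$ on its support. Suppose two limit points $\pi,\pi'$ have the same support. They have the same value of $f$, and (1) gives $w(x(\pi))\cdot(x(\pi')-x(\pi))=0$. Strict concavity forces $x(\pi')=x(\pi)$. Since $A_\pi$ vanishes on the support of $\pi'$, the Poisson solution for $\pi$ also solves the equation for $\pi'$. Hence $A_{\pi'}=A_\pi$.

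The bounded sequence $A_n$ thus has finitely many limit points and vanishing increments, so it converges. Its limit is nonpositive by Lemma 3. Now apply (3) with $\pi'$ optimal. □

### C. The Rate of the Last Iterate

Combining (11) with gradient domination would bound the gap only by $O(\delta_n)$. To reach $\tilde O(\delta_n^2)$, we show that later gradient steps damp the effect of each error.

**Lemma 5.** *There is $\epsilon_0>0$ such that, whenever $f(\theta)\le\epsilon_0$, the following hold for all vectors $u,y$.*

*(a) $f\le C|g|$ and $\|\nabla^2f-M\|\le C|g|$.*

*(b) $|D^3f[u,u,y]|\le C\big(|Mu||u||y|+|My||u|^2+|g||u|^2|y|\big)$.*

*(c) $u^\top M(\theta+y)u\le u^\top Mu+C|Mu||u||y|+C|u|^2|y|^2$.*

*Proof.* Any sequence of policies with $f\to0$ has a subsequence converging to an optimal policy $\pi^*$. Along it, eventually $\mu_{\pi^*}\le2\mu$, and (3) gives $f\le2\|g\|_1$. This proves the first inequality for small $\epsilon_0$. Shrink $\epsilon_0$ so that $x$ stays in a compact subset of $(0,\infty)^K$. There $D^3\Phi$ is bounded, and $|Ju|^2\le Cu^\top Mu\le C|Mu||u|$.

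For fixed $v$, (1) and (2) give
$$v\cdot(x(\theta')-x(\theta))=\sum_{s,a}\frac{\mu_{\theta'}(s,a)}{\mu_\theta(s,a)}\,(J(\theta)^\top v)(s,a).$$
Differentiating in $\theta'$ at $\theta'=\theta$ yields
$$\|v\cdot D^jx\|\le C|J^\top v|,\qquad j=2,3.\tag{13}$$
By the chain rule,
$$\begin{aligned}\nabla^2f&=M-w\cdot D^2x,\\ D^3f[u,u,y]&=2(WJu)\cdot D^2x[u,y]+(WJy)\cdot D^2x[u,u]\\&\quad-w\cdot D^3x[u,u,y]-D^3\Phi[Ju,Ju,Jy],\\ D(u^\top Mu)[y]&=2(WJu)\cdot D^2x[u,y]-D^3\Phi[Ju,Ju,Jy].\end{aligned}$$
Apply (13) with $v=w$, $WJu$ and $WJy$, for which $J^\top v$ equals $g$, $Mu$ and $My$. This proves (a) and (b). Part (c) follows by Taylor's formula, since $D^2M$ is globally bounded. □

Let $G(\theta)=\theta+\eta g(\theta)$, and let $f^{(l)}=f\circ G^l$ be the gap after $l$ exact gradient steps.

**Lemma 6.** *Let $f(\theta)\le\epsilon_0$. There is a constant $C_0$ such that $f^{(l)}(\theta)\le\min(f(\theta),C_0/l)$ for $l\ge1$. If $l\ge0$ and $(l+1)f(\theta)\le R$, then*
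$$|\nabla f^{(l)}(\theta)|\le C_R\sqrt{\frac{f(\theta)}{l+1}},\qquad\|\nabla^2f^{(l)}(\theta)\|\le C_R\frac{\log(l+2)}{l+1}.$$

*Proof.* We have $f\circ G\le f-\frac\eta2|g|^2\le f-cf^2$, which gives the first claim. In the rest of the proof, constants may depend on $R$. Let $\theta^j=G^j(\theta)$ and $\rho_j=|g(\theta^j)|$. Then
$$\sum_{j\le l}\rho_j^2\le Cf(\theta)\le\frac C{l+1},\qquad\sum_{j\le l}\rho_j\le C.$$
Put $S_j=I-\eta\nabla^2f(\theta^j)$. Lemma 5(a) and $0\preceq\eta M\preceq I$ give $\|S_j\|\le1+C\rho_j$. Since $g(\theta^{j+1})=S_jg(\theta^j)+O(\rho_j^2)$, we get $\rho_{j+1}\le(1+C\rho_j)\rho_j$. So $\rho_l\le C\rho_j$ for all $j\le l$, and
$$\rho_l^2\le Cf(\theta)/(l+1).\tag{14}$$

*First derivatives.* Let $|u_0|=1$ and $u_{j+1}=S_ju_j$. Write $M_j=M(\theta^j)$ and $q_j=u_j^\top M_ju_j$. Since $u_{j+1}=(I-\eta M_j)u_j+O(\rho_j|u_j|)$,
$$|u_{j+1}|^2\le(1+C\rho_j)|u_j|^2-\eta q_j.$$
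Hence $|u_j|\le C$ and $\sum_{j\le l}q_j\le C$. Lemma 5(c) and $M(I-\eta M)^2\preceq M-\eta M^2$ give
$$q_{j+1}\le q_j-\eta|M_ju_j|^2+C\rho_j|M_ju_j|+C\rho_j^2\le q_j-\tfrac\eta2|M_ju_j|^2+C\rho_j^2.$$
Thus $q_j\le q_i+C/(l+1)$ for $i\le j$. Averaging over $i$ gives $q_j\le C/(j+1)$. Summing the recursion, and using $|M_lu_l|^2\le Lq_l$, gives $\sum_{i=j}^l|M_iu_i|^2\le C/(j+1)$. Cauchy–Schwarz on dyadic blocks now yields
$$\sum_{j\le l}|M_ju_j|\le C\log(l+2).\tag{15}$$

This argument used only that $\|\nabla^2f-M\|$ and the distances between consecutive points have squares summing to $O(1/(l+1))$. It therefore applies to the orbit read backwards. So for a unit vector $y$, the vectors $y_j=S_{j+1}\cdots S_{l-1}y$ are bounded and satisfy $\sum_{j<l}|M_jy_j|\le C\log(l+2)$.

*Second derivatives.* The chain rule gives
$$y\cdot D^2G^l[u_0,u_0]=-\eta\sum_{j<l}D^3f(\theta^j)[u_j,u_j,y_j].$$
By Lemma 5(b) and the bounds just proved, this is $O(\log(l+2))$. Finally,
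$$Df^{(l)}[u_0]=-g(\theta^l)\cdot u_l,\qquad D^2f^{(l)}[u_0,u_0]=q_l+O(\rho_l)-g(\theta^l)\cdot D^2G^l[u_0,u_0].$$
Both claims follow from (14), which also gives $\rho_l\le C/(l+1)$. □

**Theorem 1.** *For every MDP of Section III, every $\alpha>0$, $\beta\in(0,1]$ and $0<\eta\le1/L$, and every initialization, Algorithm 1 satisfies almost surely*
$$f(\pi_n)=O(n^{-\beta}\log^{10}n),\qquad N_n\sim\frac{2n^{1+\beta}}{(1+\beta)\min_kx_k^*}.$$
*In particular, for $\beta=1$ the last policy has gap $\tilde O(N^{-1/2})$ after $N$ transitions.*

*Proof.* The formula for $N_n$ follows from Lemmas 1(c) and 4. Put $R=2(C_0+1)$ and $l_n=\lfloor n^\beta/\log^{10}n\rfloor$. We claim that almost surely, for all large $n$ and all $1\le l\le l_n$,
$$f_n\le R/l\quad\Longrightarrow\quad f_{n+j}\le f^{(j)}(\theta_n)+1/l\quad\text{for }0\le j\le l.\tag{16}$$

For fixed $(n,l,j)$ and $0\le i<j$, define the martingale differences
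$$D_i=\nabla f^{(j-i-1)}(G\theta_{n+i})\cdot\xi_{n+i}\;1\{f_{n+i}\le\min(\epsilon_0,2R/l)\}.$$
Lemma 6 gives $|D_i|\le C\delta_n/\sqrt{l(j-i)}$. By the Azuma–Hoeffding inequality, $|\sum_iD_i|\le C\delta_n(\log n)/\sqrt l$ except with probability $n^{-4}$. There are at most $n^2$ pairs $(l,j)$ with $j\ge1$. So almost surely all these bounds hold for large $n$.

Take $n$ large enough that, in addition, (9) and $f_i\le\epsilon_0/2$ hold for all $i\ge n$. We prove (16) by induction on $j$. The induction hypothesis gives $f_{n+i}\le2R/l$ for $i<j$.

Since $f$ is nonnegative and $L$-smooth, $|g|^2\le2Lf$, and so $f(\theta+u)\le2f(\theta)+L|u|^2$. On the segment from $G\theta_{n+i}$ to $\theta_{n+i+1}$, we therefore have $f\le5R/l$ for large $n$. We also have $f\le\epsilon_0$ there, because $f$ is Lipschitz. Lemma 6 applies on these segments, and telescoping gives
$$\begin{aligned}f_{n+j}-f^{(j)}(\theta_n)&=\sum_{i<j}\Big[f^{(j-i-1)}(G\theta_{n+i}+\eta e_{n+i})-f^{(j-i-1)}(G\theta_{n+i})\Big]\\&\le\eta\sum_{i<j}D_i+C\delta_n^2\sum_{i<j}\Big[\frac1{\sqrt{l(j-i)}}+\frac{\log(j-i+1)}{j-i}\Big]\\&\le C\delta_n(\log n)/\sqrt l+C\delta_n^2\log^2n.\end{aligned}$$
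Because $l\delta_n^2\le\log^{-3}n$, this is at most $1/l$ for large $n$. This proves (16).

Start with $l=1$ and a large $n$, so that $f_n\le R$. By (16) and Lemma 6, the gap stays below $2R/l$ for $l$ steps, and $f_{n+l}\le(C_0+1)/l=R/(2l)$. We may therefore repeat with $(n,l)$ replaced by $(n+l,\min(2l,l_{n+l}))$.

Since $l_n=o(n)$, the window length eventually equals $l_n$. It then remains at this cap, because $l_{n+l_n}\le2l_n$ for large $n$. Hence $f_n=O(1/l_n)$. □

### D. Faster Rates by Averaging

Let $\pi^*$ be optimal, and write $\mu^*=\mu_{\pi^*}$ and $A^*=A_{\pi^*}$. By optimality and (1), $\sum\mu_\pi A^*\le0$ for all $\pi$. Taking $\pi$ greedy for $A^*$ shows that $A^*\le0$.

By (1) again, every optimal policy is supported in $I^*=\{A^*=0\}$. As in Lemma 4, $A^*$ does not depend on the choice of $\pi^*$. Call the instance *regular* if every optimal policy has support exactly $I^*$.

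**Lemma 7.** *For fixed $P$ and $\alpha$, Lebesgue-almost every reward function is regular.*

*Proof.* In an irregular instance, some optimal $\pi$ has a support $I$ that misses a pair $i'\in I^*$. Fix $I$, $i'$ and some $i_0\in I$. There is a function $V$, vanishing at a fixed state, with
$$w(x^*)\cdot r(s,a)=1+V(s)-\sum_{s'}P(s'|s,a)V(s')\quad\text{on }I\cup\{i'\}.\tag{17}$$
Take as parameters $\pi$, $x^*$, $V$, the entries of $r_2,\dots,r_K$ outside $i_0$, and the entries of $r_1$ outside $I\cup\{i'\}$. The equations $\sum\mu_\pi r_k=x_k^*$ determine $r_k(i_0)$ for $k\ge2$. Then (17) determines the rest of $r_1$.

With $D=|\mathcal S||\mathcal A|$, this expresses $r\in\mathbb R^{KD}$ as a smooth function of
$$(|I|-|\mathcal S|)+K+(|\mathcal S|-1)+(K-1)(D-1)+(D-|I|-1)=KD-1$$
parameters. The image is a null set, and there are finitely many choices of $(I,i')$. □

For a sequence $(y_j)$, write $\langle y\rangle_n=\sum_{j\le n}m_jy_j/\sum_{j\le n}m_j$. For $n\ge3$, obtain the *output policy* $\hat\pi_n$ from $\langle\pi\rangle_n$ by deleting entries below $1/(|\mathcal A|\log n)$ and renormalizing. Let $\bar x_n=\sum_{j\le n}2T_jx(\pi_j)/N_n$ be the time average of the mean rates of the executed policies.

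**Theorem 2.** *Under the conditions of Theorem 1, suppose the instance is regular. Then $\pi^*$ is unique and, almost surely,*
$$|\hat\pi_n-\pi^*|=\tilde O(n^{-\beta}),\qquad f(\hat\pi_n)=\tilde O(n^{-2\beta}),\qquad\Phi(x^*)-\Phi(\bar x_n)=\tilde O(n^{-1}+n^{-2\beta}).$$
*For $\beta=1$, the output policy has gap $\tilde O(N^{-1})$. For $\beta=1/2$, the vector $\bar x_n$ has gap $\tilde O(N^{-2/3})$.*

*Proof.* Write $z=x-x^*$, $\omega=\sum_{(s,a)\notin I^*}\mu(s,a)$ and $W^*=W(x^*)$.

*Step 1: local structure.* No nonzero direction of the occupancy polytope is supported in $I^*$ and leaves $x$ unchanged. Otherwise we could move from $\mu^*$ along it until a coordinate vanishes, contradicting regularity. This injectivity gives
$$|\mu-\mu^*|\le C(|z|+\omega),\tag{18}$$
and $\pi^*$ is unique. By (1), $-w(x^*)\cdot z=-\sum\mu A^*$ is comparable to $\omega$. Hence, near the optimum,
$$c(\omega+|z|^2)\le f\le C(\omega+|z|^2),\qquad|\mu-\mu^*|^2+|\pi-\pi^*|^2\le Cf.\tag{19}$$

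The rewards $w(x^*)\cdot r$ and $A^*$ have the same advantage under every policy. The $\pi$-average of $A^*$ in each state is $O(\omega)$, so $A_{\pi,w(x^*)}=A^*+O(\omega)$. Also $w(x)-w(x^*)=-W^*z+O(f)$. By linearity of the advantage and (19),
$$g(s,a)=-\mu^*(s,a)A_{\pi^*,W^*z}(s,a)+O(f)\quad\text{on }I^*.\tag{20}$$

*Step 2: the logits are $O(\log n)$.* Fix $(s,a)\notin I^*$ and let $\Sigma_n=\sum_{j<n}\mu_j(s,a)$. Since $A_n\to A^*$, eventually $-C\mu_n(s,a)\le g_n(s,a)\le-c\mu_n(s,a)$.

By Lemma 1(b), $\sum_{j<n}|b_j(s,a)|=o(\Sigma_n)+O(1)$, and the martingale $\sum_{j<n}\xi_j(s,a)$ has predictable variation $O(\Sigma_n+1)$. A square-integrable martingale converges where its predictable variation stays finite, and is of smaller order than that variation elsewhere. Therefore
$$-C\Sigma_n-O(1)\le\theta_n(s,a)\le-c\Sigma_n+O(1).$$
Row sums are conserved, so the softmax denominator is bounded below. Thus $\Sigma_{n+1}-\Sigma_n=O(e^{-c\Sigma_n})$, which implies $\Sigma_n=O(\log n)$ and $\theta_n(s,a)=O(\log n)$.

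Within a state, the logits in $I^*$ have bounded differences, since $\pi_n\to\pi^*$. Conservation of row sums then gives $|\theta_n|=O(\log n)$. The averaging weights are $O(1/n)$, so we also obtain $\langle\omega\rangle_n=O(n^{-1}\log n)$.

*Step 3: averaging.* We have $g_j=(\theta_{j+1}-\theta_j)/\eta-\xi_j-b_j$ for large $j$. The weighted averages of these three terms are, respectively:

- $\tilde O(n^{-1})$, by summation by parts and Step 2;
- $\tilde O(n^{-(1+\beta)/2})$, by Azuma–Hoeffding and Borel–Cantelli;
- $\tilde O(n^{-\beta})$, by Lemma 1(a).

So $\langle g\rangle_n=\tilde O(n^{-\beta})$. Theorem 1 gives $\langle f\rangle_n=\tilde O(n^{-\beta})$.

Put $\bar z=\langle z\rangle_n$. Averaging (20) shows that $A_{\pi^*,W^*\bar z}=\tilde O(n^{-\beta})$ on $I^*$. Apply (1) and (18) to the occupancy measure $\langle\mu\rangle_n$:
$$c|\bar z|^2\le\bar z^\top W^*\bar z=\sum(\langle\mu\rangle_n-\mu^*)A_{\pi^*,W^*\bar z}\le\tilde O(n^{-\beta})\big(|\bar z|+\langle\omega\rangle_n\big)+C\langle\omega\rangle_n|\bar z|.$$
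Hence $\bar z$ and $\langle\mu\rangle_n-\mu^*$ are both $\tilde O(n^{-\beta})$.

*Step 4: conclusion.* A policy is a smooth function of its occupancy measure. By (19), $\pi_j-\pi^*$ equals a fixed linear function of $\mu_j-\mu^*$, plus $O(f_j)$. So $\langle\pi\rangle_n-\pi^*=\tilde O(n^{-\beta})$.

For large $n$, the deleted entries are exactly those outside $I^*$. Then $\hat\pi_n-\pi^*=\tilde O(n^{-\beta})$ and $\omega(\hat\pi_n)=0$. By (19), $f(\hat\pi_n)=\tilde O(n^{-2\beta})$.

Finally, $z_j=\tilde O(j^{-\beta/2})$ by Theorem 1 and (19). With Lemma 1(c), this gives $T_jz_j=m_jz_j/\min_kx_k^*+\tilde O(1)$. Thus $\bar x_n-x^*=\tilde O(n^{-\beta})$. The occupancy measure $\sum_j2T_j\mu_j/N_n$ achieves $\bar x_n$, and it has $\omega=\tilde O(n^{-1})$ by Step 2. The last claim follows from (19). □

*Remark 1:* The stationarity statement in [1] allows general policy parametrizations, whereas our theorems concern tabular softmax policies. We do not bound the random time after which the rates take effect. We also do not analyze the one-step temporal-difference variant, Algorithm 2 of [1].

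## V. Evaluation on Wireless Scheduling

We evaluate the rate of Theorem 2 analytically, by comparison with all other learning algorithms.

**Problem formulation.** A base station serves one of two users in each slot. Independently across slots, the channel is clear with an unknown probability $p\in[0.6,0.9]$. In a clear slot, the served user receives rate 1. Otherwise, user 1 receives 0 if served, and user 2 receives 1 if served.

For every $\alpha>0$, the optimum is $x^*=(1/2,1/2)$. The unique optimal policy serves user 1 with probability $1/(2p)$ in clear slots, and never otherwise. Its only unused action has advantage $-1$, so every instance in this family is regular. Either user can receive rate zero, so no positive lower bound on the rates holds over all policies.

**Result.** Theorem 2 gives a gap of $\tilde O(N^{-1})$ for every $p$. The following converse is an elementary case of Le Cam's principle that superefficiency occurs only on null sets [22].

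**Theorem 3.** *Let any algorithm output a stationary policy after $N$ transitions. The set of $p$ for which $N$ times its gap tends to zero in probability has Lebesgue measure zero.*

*Proof.* Let $q$ be the output probability of serving user 1 in a clear slot. Then $x_1=pq$ and $x_2\le1-pq$. The function $y\mapsto\Phi(y,1-y)$ has a unique, nondegenerate maximum at $1/2$, so the gap is at least $c(pq-1/2)^2$. At any $p$ in the stated set, the estimator $\hat p=1/(2\max(q,1/2))$ therefore satisfies $\sqrt N(\hat p-p)\to0$ in probability.

Condition on the algorithm's internal randomness. Then $\hat p$ is a function of the $N$ observed channel states. Summing over these sequences gives, for every $\epsilon>0$,
$$\int_{0.6}^{0.9}\mathbb P_p\Big(|\hat p-p|\le\frac\epsilon{\sqrt N}\Big)\,dp\le\frac{2\epsilon}{\sqrt N}\sum_{i=0}^N\binom Ni\max_{0\le p\le1}p^i(1-p)^{N-i}\le C\epsilon.$$
The last step uses Stirling's formula: each summand with $0<i<N$ is $O(\sqrt{N/(i(N-i))})$, so the sum is $O(\sqrt N)$. By Fatou's lemma, the stated set has measure at most $C\epsilon$. Now let $\epsilon\to0$. □

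## VI. Conclusions

With a tabular softmax policy, multiplicative-adjusted rewards lead almost surely to the global α-fair optimum from a single trajectory. The last iterate has gap $\tilde O(N^{-1/2})$ on every ergodic instance. An averaged and pruned policy has gap $\tilde O(N^{-1})$ on almost every instance, and this exponent cannot be improved. It remains open whether such post-processing can reach $\tilde O(N^{-1})$ on irregular instances, and whether the one-step actor-critic variant has the same guarantees.
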